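\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathbf i}
\newcommand{\pinf}{{+\infty}}
\newcommand{\zeroun}{\left]0,1\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\renewcommand{\theenumi}{{\rm(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
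\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily An Exact Over-Relaxation Criterion for Compositions\\
of Averaged Nonexpansive Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The convergence theorem of Combettes and Yamada for inexact iterations of
compositions of averaged operators keeps the relaxation parameters below the
reciprocal of the averagedness constant. We replace this bound by an explicit
summability condition, which is necessary and sufficient for their convergence
criterion to hold for all choices of operators. When the constants of the
factors stay away from $0$ and $1$, the condition says that the excess over the
classical bound is square-summable. For nonincreasing relaxations it is
necessary even if the operators do not vary. The exact over-relaxation
threshold of forward-backward splitting with such relaxations follows.
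\end{abstract}

\section{Introduction}

Many splitting methods iterate a composition of operators of the following
type, which goes back to \cite{Bail78}; see \cite{Livre,Cegi12,Opti04} for
background.

\begin{definition}
Let $\HH$ be a real Hilbert space and let $\alpha\in\zeroun$. An operator
$T\colon\HH\to\HH$ is $\alpha$-averaged if $\Id+\alpha^{-1}(T-\Id)$ is
nonexpansive.
\end{definition}

A composition $T_n=T_{1,n}\cdots T_{m,n}$ of averaged operators is averaged,
with an explicit constant $\phi_n$ \cite{Cegi12,CY,Ogur02}. The main theorem of
Combettes and Yamada \cite[Theorem~3.5]{CY} describes the asymptotic behavior of
inexact versions of the iteration
\begin{equation}\label{e:intro}
x_{n+1}=x_n+\lambda_n(T_nx_n-x_n)
\end{equation}
when $\lambda_n\leq(1-\varepsilon)(1/\phi_n+\varepsilon)$. Later work added
inertial and mean value steps \cite{Glau17} and conically averaged factors
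\cite{Bart22,Gise21}, with relaxations still subject to
$\lambda_n\leq 1/\phi_n$. The constant itself cannot be lowered, as was shown
for two factors in \cite{Huan20}. Larger parameter ranges are known for
particular splitting methods when an operator is the gradient of a quadratic
function \cite{Cond23} or a subdifferential \cite{Nils25,Sant26}.

We determine exactly which relaxation sequences are admissible, with no
assumption on the factors other than averagedness. The condition is
\begin{equation}\label{e:intro2}
\sum_{n\in\NN}\frac{\eta_n^2}{\eta_n+\chi_n}<\pinf,
\quad\text{where}\quad\eta_n=\max\{\lambda_n\phi_n-1,0\}
\end{equation}
and $\chi_n>0$ is an explicit function of the constants of the factors.
Sufficiency is Theorem~\ref{t:main} and necessity is
Proposition~\ref{p:nec}. The bound $1/\phi_n$ may therefore be exceeded at every
iteration, and the total excess may be infinite. Theorem~\ref{t:fixed} shows
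that, for nonincreasing relaxations, nothing more is gained by keeping the
operators fixed. For instance, for two firmly nonexpansive operators and
$\lambda_n=3/2+(n+1)^{-p}$ with $p>0$, weak convergence to a fixed point of their
composition, when there is one, is guaranteed if and only if $p>1/2$.

In what follows, $\HH$ is a real Hilbert space, $\scal{\cdot}{\cdot}$ is its
scalar product, and $\|\cdot\|$ is its norm. We write $\Fix T$ for the fixed point
set of $T$, $d_S$ for the distance to a set $S$, $\rightharpoonup$ for weak
convergence, and $t_+=\max\{t,0\}$. The Euclidean plane is identified with $\CC$,
and $\ii$ is the imaginary unit.

\section{Relaxed compositions of averaged operators}
\label{sec:2}

In this section $m\geq2$ is an integer,
$(\alpha_i)_{1\leq i\leq m}\in\zeroun^m$, and $\lambda\in\RPP$. We set
\begin{equation}\label{e:par1}
\kappa_i=\frac{\alpha_i}{1-\alpha_i},\qquad
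\kappa=\sum_{i=1}^m\kappa_i,\qquad
\phi=\frac{\kappa}{1+\kappa},\qquad
\sigma=1-\max_{1\leq i\leq m}\frac{\kappa_i}{\kappa},
\end{equation}
and
\begin{equation}\label{e:par2}
\chi=\sigma\phi^2(1-\phi)=\frac{\sigma\phi^3}{\kappa},\qquad
\eta=(\lambda\phi-1)_+,\qquad
\omega=\frac{\eta^2}{\eta+\chi}.
\end{equation}
The numbers $\phi$, $\sigma$, and $\chi$ lie in $\zeroun$, and $\phi$ is the
constant of \cite[Proposition~2.5]{CY}. By \cite[Proposition~2.1]{CY}, an
operator $T_i$ is $\alpha_i$-averaged if and only if, for all $x$ and $y$,
\begin{equation}\label{e:av}
\|T_ix-T_iy\|^2\leq\|x-y\|^2-\kappa_i^{-1}\|(\Id-T_i)x-(\Id-T_i)y\|^2.
\end{equation}

Our first result says that a composition satisfies its own averagedness
inequality with a fourth-order term to spare.

\begin{proposition}\label{p:gap}
For every $i\in\{1,\ldots,m\}$, let $T_i\colon\HH\to\HH$ be
$\alpha_i$-averaged, and set $T=T_1\cdots T_m$. Let $x$ and $y$ be in $\HH$. Set
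$u=u_m=x-y$, set $u_i=T_{i+1}\cdots T_mx-T_{i+1}\cdots T_my$ for $0\leq i<m$, and
set
\begin{equation}\label{e:G}
d_i=\frac{u_i-u_{i-1}}{\kappa_i}\quad(1\leq i\leq m),\qquad\Delta=u-u_0,\qquad
G=\|u\|^2-\|u_0\|^2-\frac{\|\Delta\|^2}{\kappa}.
\end{equation}
Then:
\begin{enumerate}
\item\label{p:gapi}
$G\geq\sum_{i=1}^m\kappa_i\|d_i-\Delta/\kappa\|^2$. In particular, $T$ is
$\phi$-averaged.
\item\label{p:gapii}
$\|u\|^2G\geq\sigma\|\Delta\|^4/(40\kappa)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:gapi}: Set $c_i=(u_i+u_{i-1})/2$ and
\begin{equation}\label{e:g}
g_i=\frac{\|u_i\|^2-\|u_{i-1}\|^2}{\kappa_i}-\|d_i\|^2
=2\scal{c_i}{d_i}-\|d_i\|^2=\|c_i\|^2-\|c_i-d_i\|^2.
\end{equation}
By \eqref{e:av}, $g_i\geq0$. Since $\sum_i\kappa_id_i=\Delta$, the claim follows
from the identity
\begin{equation}\label{e:Gid}
G=\sum_{i=1}^m\kappa_ig_i+\sum_{i=1}^m\kappa_i\|d_i-\Delta/\kappa\|^2.
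\end{equation}

\ref{p:gapii}: Suppose first that $m=2$, and set $d=d_2-d_1$ and
$\mu=\kappa_1\kappa_2/\kappa\leq\kappa_2$. Then \eqref{e:Gid} reads
\begin{equation}\label{e:G2}
G=\kappa_1g_1+\kappa_2g_2+\mu\|d\|^2\geq\mu\big(g_2+\|d\|^2\big).
\end{equation}
We have $c_2-c_1=\Delta/2$ and
$d_1+d_2=(2\Delta+(\kappa_1-\kappa_2)d)/\kappa$. Hence
\begin{align}
g_2-g_1&=\scal{c_2-c_1}{d_1+d_2}+\scal{d}{c_1+c_2-d_1-d_2}\nonumber\\
&=\frac{\|\Delta\|^2}{\kappa}+\Big\langle d\Bigm|(c_1-d_1)+(c_2-d_2)
+\frac{\kappa_1-\kappa_2}{2\kappa}\Delta\Big\rangle.
\end{align}
Nonexpansiveness and \eqref{e:g} give $\|c_i-d_i\|\leq\|c_i\|\leq\|u\|$,
$g_2\leq\|u\|^2$, and $\|\Delta\|\leq2\|u\|$. Therefore
\begin{equation}
\frac{\|\Delta\|^2}{\kappa}\leq g_2+3\|u\|\,\|d\|
\leq\|u\|\big(\sqrt{g_2}+3\|d\|\big)\leq\|u\|\sqrt{10(g_2+\|d\|^2)},
\end{equation}
and \eqref{e:G2} yields
\begin{equation}\label{e:two}
\|u\|^2G\geq\frac{\kappa_1\kappa_2}{10\kappa^3}\|\Delta\|^4.
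\end{equation}
For general $m$, let $j$ be the first index such that
$\kappa'=\kappa_1+\cdots+\kappa_j\geq\sigma\kappa/2$. Since
$\kappa_j\leq(1-\sigma)\kappa$, we have $\kappa''=\kappa-\kappa'>\sigma\kappa/2$.
Thus $j<m$ and $\kappa'\kappa''\geq\sigma\kappa^2/4$. By \ref{p:gapi}, the
operators $T_1\cdots T_j$ and $T_{j+1}\cdots T_m$ satisfy \eqref{e:av} with
constants $\kappa'$ and $\kappa''$. Applying \eqref{e:two} to this pair completes
the proof.
\end{proof}

The fourth-order term limits the expansion caused by over-relaxation.

\begin{proposition}\label{p:lip}
In the setting of Proposition~\ref{p:gap}, the operator $R=\Id+\lambda(T-\Id)$
satisfies
\begin{equation}\label{e:lip}
\|Rx-Ry\|^2+\lambda\Big|\frac1\phi-\lambda\Big|\,\|\Delta\|^2+\frac{\lambda}{2}G
\leq\big(1+88(1+\eta)\omega\big)\|x-y\|^2.
\end{equation}
\end{proposition}
\begin{proof}
Since $Rx-Ry=(1-\lambda)u+\lambda u_0$ and $1/\phi=1+1/\kappa$,
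\begin{equation}\label{e:Rid}
\|Rx-Ry\|^2=\|u\|^2-\lambda(1/\phi-\lambda)\|\Delta\|^2-\lambda G.
\end{equation}
This settles the case $\eta=0$. Suppose that $\eta>0$ and $u\neq0$. As $T$ is
$\phi$-averaged, $\|\Delta\|^2=t\phi^2\|u\|^2$ for some $t\in[0,4]$. By
\eqref{e:Rid} and Proposition~\ref{p:gap}\ref{p:gapii}, the left-hand side of
\eqref{e:lip} is at most
\begin{equation}
\big(1+\lambda\phi(2\eta t-\chi t^2/80)\big)\|u\|^2.
\end{equation}
Finally, $\lambda\phi=1+\eta$ and
$2\eta t-\chi t^2/80\leq\min\{8\eta,80\eta^2/\chi\}\leq88\omega$.
\end{proof}

Linear operators in the plane give matching estimates in the other direction.

\begin{proposition}\label{p:plane}
Let $\rho\in[0,\phi/4]$. There exist linear operators $T_i\colon\CC\to\CC$, with
$T_i$ $\alpha_i$-averaged, such that the following hold with the above notation.
\begin{enumerate}
\item\label{p:planei}
$\rho|u|\leq|\Delta|\leq2\rho|u|$ and $G\leq64\sigma\rho^4|u|^2/\kappa$.
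\item\label{p:planeii}
If $\rho^2=\phi^2\eta/(128(\eta+\chi))$, then $|Rx|^2\geq(1+\omega/256)|x|^2$ for
every $x\in\CC$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $r=\rho/\kappa\leq1/4$ and $\zeta=r^2+\ii r\sqrt{1-r^2}$, so that
$\operatorname{Re}\zeta=|\zeta|^2=r^2$. Let $T_i$ be multiplication by
$z_i=(1-\kappa_i\zeta)/(1+\kappa_i\zeta)$. Then $|z_i|^2=1-|1-z_i|^2/\kappa_i$,
so \eqref{e:av} holds with equality and $g_i=0$. We may take $x=1$ and $y=0$.

\ref{p:planei}: From $1-z_i=\kappa_i\zeta(1+z_i)$ we get
$d_i=\zeta(u_i+u_{i-1})$. Hence, successively, $|d_i|\leq2r$,
$|u_i-1|\leq2\rho$ for $0\leq i\leq m$, and $|d_i-2\zeta|\leq4\rho r$. It follows
that $2\rho\geq|\Delta|\geq2\rho-4\rho^2\geq\rho$. Choose $j$ so that $\kappa_j$
is maximal. Since $\Delta/\kappa$ minimizes
$v\mapsto\sum_i\kappa_i|d_i-v|^2$, \eqref{e:Gid} gives
\begin{equation}
G\leq\sum_{i\neq j}\kappa_i|d_i-d_j|^2\leq\sigma\kappa(8\rho r)^2
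=64\sigma\rho^4/\kappa.
\end{equation}

\ref{p:planeii}: If $\eta=0$, then $\rho=0$ and $R=\Id$. Otherwise, set
$t=\eta/(128(\eta+\chi))$. By \eqref{e:Rid} and \ref{p:planei},
$|Rx|^2-1\geq\lambda\phi(\eta t-64\chi t^2)\geq\eta t/2=\omega/256$.
\end{proof}

\begin{remark}
Proposition~\ref{p:gap}\ref{p:gapi} is the known composition rule
\cite{Cegi12,CY,Ogur02}, with the remainder of the usual proof retained. The
geometric picture behind Proposition~\ref{p:gap}\ref{p:gapii} comes from
\cite{Huan20}: for two factors, the scaled relative graph of the class of
compositions is an oval which osculates, at the point $1$, the disk of the
$\phi$-averaged operators. That paper uses the contact to prove that $\phi$ is
tight. We use the separation between the two curves, and we need it with
constants independent of $m$ and $(\alpha_i)_{1\leq i\leq m}$.
\end{remark}

\section{Algorithms}
\label{sec:3}

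We shall use the following standard fact.

\begin{lemma}[{\cite[Lemma~3.3]{CY}}]\label{l:seq}
Let $(a_n)_{n\in\NN}$, $(b_n)_{n\in\NN}$, and $(c_n)_{n\in\NN}$ be nonnegative
sequences such that $a_{n+1}+b_n\leq a_n+c_n$ for every $n$. If
$(c_n)_{n\in\NN}$ is summable, then so is $(b_n)_{n\in\NN}$, and
$(a_n)_{n\in\NN}$ converges.
\end{lemma}

Here is our main result. It places no pointwise upper bound on the relaxation
parameters.

\begin{theorem}\label{t:main}
Let $m\geq2$ be an integer and let $x_0\in\HH$. For every $n\in\NN$, let
$\lambda_n\in\RPP$ and, for $1\leq i\leq m$, let $\alpha_{i,n}\in\zeroun$, let
$T_{i,n}\colon\HH\to\HH$ be $\alpha_{i,n}$-averaged, and let $e_{i,n}\in\HH$.
Define $\kappa_{i,n}$, $\kappa_n$, $\phi_n$, $\sigma_n$, $\chi_n$, $\eta_n$, and
$\omega_n$ from $(\alpha_{i,n})_{1\leq i\leq m}$ and $\lambda_n$ by
\eqref{e:par1}--\eqref{e:par2}. Set $T_n=T_{1,n}\cdots T_{m,n}$,
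$T_{i+,n}=T_{i+1,n}\cdots T_{m,n}$ (with $T_{m+,n}=\Id$), and
\begin{equation}\label{e:main}
x_{n+1}=x_n+\lambda_n\Big(T_{1,n}\big(T_{2,n}(\cdots(T_{m,n}x_n+e_{m,n})\cdots)
+e_{2,n}\big)+e_{1,n}-x_n\Big).
\end{equation}
Suppose that
\begin{equation}\label{e:hyp}
S=\bigcap_{n\in\NN}\Fix T_n\neq\varnothing,\qquad
\sum_{n\in\NN}\sum_{i=1}^m\lambda_n\|e_{i,n}\|<\pinf,
\end{equation}
and
\begin{equation}\label{e:crit}
\sum_{n\in\NN}\omega_n=\sum_{n\in\NN}
\frac{(\lambda_n\phi_n-1)_+^2}{(\lambda_n\phi_n-1)_++\sigma_n\phi_n^2(1-\phi_n)}
<\pinf.
\end{equation}
Then:
\begin{enumerate}
\item\label{t:i}
For every $x\in S$, $(\|x_n-x\|)_{n\in\NN}$ converges.
\item\label{t:ii}
$\displaystyle\sum_{n\in\NN}\lambda_n\Big(\Big|\frac1{\phi_n}-\lambda_n\Big|\,
\|T_nx_n-x_n\|^2+\frac{\sigma_n}{\kappa_n}\|T_nx_n-x_n\|^4\Big)<\pinf$.
\item\label{t:iii}
For every $x\in S$, the vectors
$\Delta_{i,n}=(\Id-T_{i,n})T_{i+,n}x_n-(\Id-T_{i,n})T_{i+,n}x$ satisfy
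\[
\sum_{n\in\NN}\sum_{i=1}^m\frac{\lambda_n}{\kappa_{i,n}}
\Big\|\Delta_{i,n}-\frac{\kappa_{i,n}}{\kappa_n}(x_n-T_nx_n)\Big\|^2<\pinf.
\]
\item\label{t:iv}
Weak convergence of $(x_n)_{n\in\NN}$ to a point of $S$ is equivalent to $S$
containing all its weak sequential cluster points. If this holds and $S$ has
nonempty interior, the convergence is strong.
\item\label{t:v}
Strong convergence of $(x_n)_{n\in\NN}$ to a point of $S$ is equivalent to
$\varliminf d_S(x_n)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $R_n=\Id+\lambda_n(T_n-\Id)$, $\delta_n=88(1+\eta_n)\omega_n$, and
$\varepsilon_n=\lambda_n\sum_{i=1}^m\|e_{i,n}\|$. Since
$\omega_n\geq\eta_n^2/(1+\eta_n)$, \eqref{e:crit} forces $\eta_n\to0$. Hence
$(\delta_n)_{n\in\NN}$ is summable and $P=\prod_{n\in\NN}(1+\delta_n)<\pinf$. The
factors being nonexpansive,
\begin{equation}\label{e:err}
\|x_{n+1}-R_nx_n\|\leq\varepsilon_n.
\end{equation}
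Let $x\in S$. Proposition~\ref{p:lip} gives
$\|x_{n+1}-x\|\leq(1+\delta_n)\|x_n-x\|+\varepsilon_n$, and therefore
\begin{equation}\label{e:tail}
(\forall n\in\NN)\quad\sup_{k\geq n}\|x_k-x\|\leq
P\Big(\|x_n-x\|+\sum_{k\geq n}\varepsilon_k\Big).
\end{equation}
In particular, $(x_n)_{n\in\NN}$ is bounded. Let $G_n(x)$ be the quantity $G$ of
\eqref{e:G} for the operators $(T_{i,n})_{1\leq i\leq m}$ and the points $x_n$ and
$x$. The corresponding vector $\Delta$ is $x_n-T_nx_n$. By \eqref{e:lip} and
\eqref{e:err},
\begin{equation}\label{e:fejer}
\|x_{n+1}-x\|^2+\lambda_n\Big|\frac1{\phi_n}-\lambda_n\Big|\,\|T_nx_n-x_n\|^2
+\frac{\lambda_n}{2}G_n(x)\leq\|x_n-x\|^2+C(\delta_n+\varepsilon_n),
\end{equation}
where one constant $C$ serves for all $n$ and all $x$ in a given bounded subset
of $S$.

\ref{t:i}--\ref{t:iii}: Lemma~\ref{l:seq} and \eqref{e:fejer} yield \ref{t:i},
the summability of the quadratic terms in \ref{t:ii}, and
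$\sum_n\lambda_nG_n(x)<\pinf$. The last property gives \ref{t:iii} by
Proposition~\ref{p:gap}\ref{p:gapi}. Since $(x_n)_{n\in\NN}$ is bounded, it also
gives the summability of the quartic terms by
Proposition~\ref{p:gap}\ref{p:gapii}.

\ref{t:iv}: The equivalence follows from \ref{t:i} and Opial's lemma
\cite[Lemma~2.47]{Livre}. Suppose that $S$ contains the closed ball with center
$z$ and radius $\rho>0$. Using \eqref{e:fejer} with
$x=z-\rho(x_{n+1}-x_n)/\|x_{n+1}-x_n\|$ when $x_{n+1}\neq x_n$, we obtain, for
every $n$,
\begin{equation}
\|x_{n+1}-z\|^2+2\rho\|x_{n+1}-x_n\|\leq\|x_n-z\|^2+C(\delta_n+\varepsilon_n).
\end{equation}
Thus $\sum_n\|x_{n+1}-x_n\|<\pinf$, and the sequence converges strongly.

\ref{t:v}: If $\varliminf d_S(x_n)=0$, then \eqref{e:tail} shows that
$(x_n)_{n\in\NN}$ is a Cauchy sequence. Its limit is at distance $0$ from the
closed set $S$. The converse is clear.
\end{proof}

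\begin{remark}\label{r:compare}
We compare Theorem~\ref{t:main} with earlier results.
\begin{enumerate}
\item
It contains \cite[Theorem~3.5]{CY}. The assumption
$\lambda_n\leq(1-\varepsilon)(1/\phi_n+\varepsilon)$ made there implies that
$1/\phi_n-\lambda_n\geq\varepsilon/\kappa_n$, so that $\omega_n=0$. The estimate
$\sum_n\lambda_n\|\Delta_{i,n}\|^2/\kappa_{i,n}<\pinf$ of
\cite[Theorem~3.5(ii)]{CY} then follows from
Theorem~\ref{t:main}\ref{t:ii}--\ref{t:iii} and
\[
\sum_{i=1}^m\frac{\|\Delta_{i,n}\|^2}{\kappa_{i,n}}
=\sum_{i=1}^m\frac1{\kappa_{i,n}}
\Big\|\Delta_{i,n}-\frac{\kappa_{i,n}}{\kappa_n}(x_n-T_nx_n)\Big\|^2
+\frac{\|T_nx_n-x_n\|^2}{\kappa_n}.
\]
As in \cite{CY}, the passage from \eqref{e:fejer} to the convergence statements
uses the quasi-Fej\'er arguments of \cite{Else01}.
\item
Theorem~\ref{t:main} cannot be derived from the averagedness of $T_n$ alone.
Consider the $\phi_n$-averaged operator equal to $(1-2\phi_n)\Id$ if $\eta_n>0$
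and to $\Id$ otherwise. With it, \eqref{e:intro} gives
$\|x_{n+1}\|=(1+2\eta_n)\|x_n\|$, so such an argument requires
$\sum_n\eta_n<\pinf$.
\item
If the numbers $\alpha_{i,n}$ lie in a compact subset of $\zeroun$, then
$\inf_n\chi_n>0$ and $\inf_n\phi_n>0$, and \eqref{e:crit} is equivalent to
$\sum_n(\lambda_n-1/\phi_n)_+^2<\pinf$. Degenerating constants produce
intermediate thresholds. If $m=2$, $\alpha_{1,n}=1/2$, $\alpha_{2,n}=(n+2)^{-a}$,
and $\eta_n=(n+1)^{-p}$, where $a>0$ and $p>0$, then \eqref{e:crit} holds exactly
when $p>\min\{1,(1+a)/2\}$.
\end{enumerate}
\end{remark}

The quartic estimate allows us to verify the cluster point condition in the
following situation, which covers fixed factors (take $Q=T_1\cdots T_m$).

\begin{corollary}\label{c:Q}
Consider \eqref{e:main} under assumption \eqref{e:hyp}, with the numbers
$\alpha_{i,n}$ in a compact subset of $\zeroun$. Suppose that there exist a
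nonexpansive operator $Q\colon\HH\to\HH$ and $c\geq1$ such that
\begin{equation}\label{e:Q}
(\forall n\in\NN)(\forall x\in\HH)\quad
c^{-1}\|Qx-x\|\leq\|T_nx-x\|\leq c\|Qx-x\|,
\end{equation}
and that $\sum_n\lambda_n=\pinf$ and $\sum_n(\lambda_n-1/\phi_n)_+^2<\pinf$. Then
$\sum_n\lambda_n\|T_nx_n-x_n\|^4<\pinf$, $T_nx_n-x_n\to0$, and $(x_n)_{n\in\NN}$
converges weakly to a point of $S=\Fix Q$.
\end{corollary}
\begin{proof}
Theorem~\ref{t:main} applies, $(\lambda_n)_{n\in\NN}$ is bounded, and
$\inf_n\sigma_n/\kappa_n>0$. This gives the first claim. The numbers
$q_n=\|Qx_n-x_n\|$ are thus bounded and satisfy $\sum_n\lambda_nq_n^4<\pinf$. By
\eqref{e:err} and \eqref{e:Q},
\begin{equation}
q_{n+1}\leq q_n+2\|x_{n+1}-x_n\|\leq(1+2c\lambda_n)q_n+2\varepsilon_n.
\end{equation}
Hence $q_{n+1}^4\leq q_n^4+C(\lambda_nq_n^4+\varepsilon_n)$ for some constant
$C$. By Lemma~\ref{l:seq}, $(q_n)_{n\in\NN}$ converges, and the limit is $0$
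because $\sum_n\lambda_n=\pinf$. The demiclosedness principle
\cite[Corollary~4.28]{Livre} places every weak sequential cluster point in
$\Fix Q$, and Theorem~\ref{t:main}\ref{t:iv} applies.
\end{proof}

We turn to necessity. Condition \eqref{e:crit} cannot be weakened for any choice
of the averagedness constants.

\begin{proposition}\label{p:nec}
Let $m\geq2$, and let $\alpha_{i,n}\in\zeroun$ and $\lambda_n\in\RPP$ be such that
\eqref{e:crit} fails. Then there exist linear $\alpha_{i,n}$-averaged operators
$T_{i,n}$ on the Euclidean plane such that every sequence generated by
\eqref{e:intro} from $x_0\neq0$ satisfies $\|x_n\|\to\pinf$. Thus \eqref{e:hyp}
holds, whereas conclusions \ref{t:i} and \ref{t:iv} of Theorem~\ref{t:main} fail.
\end{proposition}
\begin{proof}
Use the operators of Proposition~\ref{p:plane}\ref{p:planeii} at each iteration.
Then $0\in S$ and $|x_n|^2\geq|x_0|^2\prod_{k<n}(1+\omega_k/256)\to\pinf$. There
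is no cluster point, so the condition in Theorem~\ref{t:main}\ref{t:iv} is
satisfied, but there is no convergence.
\end{proof}

\begin{remark}
The estimate in Theorem~\ref{t:main}\ref{t:ii} is also optimal. Suppose that
$\lambda_n\phi_n<2$ for every $n$, and let $\rho_n\in[0,\phi_n/4]$ satisfy
$\sum_n\lambda_n(|1/\phi_n-\lambda_n|\rho_n^2+\sigma_n\rho_n^4/\kappa_n)<\pinf$.
Run \eqref{e:intro} from $x_0=1$ with the operators given by
Proposition~\ref{p:plane}\ref{p:planei} for $\rho=\rho_n$. No iterate vanishes,
since $2\lambda_n\rho_n<1$, and \eqref{e:Rid} shows that
$\sum_n\big|1-|x_{n+1}/x_n|^2\big|<\pinf$. Hence $|x_n|$ has a strictly positive
limit, and $|T_nx_n-x_n|$ lies between two positive constant multiples of
$\rho_n$. In particular, the quadratic estimate of \cite[Theorem~3.5(ii)]{CY}
does not extend unchanged to the whole range \eqref{e:crit}.
\end{remark}

In Proposition~\ref{p:nec} the operators are adapted to each $\lambda_n$. The next
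theorem shows that the same threshold arises with fixed operators and a bounded
orbit.

\begin{theorem}\label{t:fixed}
Suppose that $\HH$ is infinite-dimensional. Let $m\geq2$, let
$(\alpha_i)_{1\leq i\leq m}\in\zeroun^m$, let $\phi$ be as in \eqref{e:par1}, and
let $(\lambda_n)_{n\in\NN}$ be a nonincreasing sequence such that
$\sum_n(\lambda_n-1/\phi)_+^2=\pinf$. Then there exist $x_0\in\HH$ and operators
$T_i\colon\HH\to\HH$, with $T_i$ $\alpha_i$-averaged, such that the sequence
\begin{equation}\label{e:stat}
x_{n+1}=x_n+\lambda_n(T_1\cdots T_mx_n-x_n)
\end{equation}
is bounded, has all its weak sequential cluster points in
$\bigcap_{i=1}^m\Fix T_i$, and does not converge weakly.
\end{theorem}
\begin{proof}
We prescribe an orbit along a curve which tends weakly to $0$, and show that the
averagedness inequalities hold on it with a margin. The margin is then used to
add a slow oscillation in an orthogonal direction.

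\emph{Step 1: The curve.}
Let $\GG$ be the complex space $L^2(\RPP,e^{-\theta}d\theta)$, regarded as a real
Hilbert space. Let $D$ be multiplication by $\ii\theta$. It is skew-symmetric on
the functions of polynomial growth, which are the only ones we use. For
$s\in\RR$, define $\xi(s)\colon\theta\mapsto e^{\ii s\theta}$. Then
$D^j\xi=\xi^{(j)}$, $\xi(s)\rightharpoonup0$ as $s\to\pinf$ by the
Riemann--Lebesgue lemma, and
\begin{equation}\label{e:K}
\scal{D^j\xi(s)}{D^l\xi(t)}=(-1)^jK^{(j+l)}(t-s),
\quad\text{where}\quad K(\tau)=\frac1{1+\tau^2}.
\end{equation}
For each $j\geq1$, $(1+|\tau|)^3|K^{(j)}(\tau)|$ is bounded on $\RR$. Since
$K''(\tau)=(6\tau^2-2)/(1+\tau^2)^3$, we also have $\|D\xi(s)\|^2=2$ and, for
$\tau\geq0$,
\begin{equation}\label{e:curve}
\|\xi(s+\tau)-\xi(s)\|\leq\sqrt2\min\{\tau,1\}\leq\|D\xi(s+\tau)-D\xi(s)\|.
\end{equation}

\emph{Step 2: The intermediate points.}
The numbers $\nu_n=\lambda_n-1/\phi$ are strictly positive and nonincreasing. Let
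$\varepsilon>0$ and set
\begin{equation}
h_n=\varepsilon\sqrt{\nu_n},\qquad s_0=0,\qquad s_{n+1}=s_n+\lambda_nh_n.
\end{equation}
We take $\varepsilon$ so small that $h_0\leq1$, and shall decrease it finitely
many times. Below, $C$ denotes positive constants which depend only on
$(\alpha_i)_{1\leq i\leq m}$ and $\lambda_0$, and not on $\varepsilon$. Set
$a_i=\kappa^{-1}\sum_{j>i}\kappa_j$, so that $a_0=1$ and $a_m=0$. For $X\in\CC$
and $\lambda\in[1/\phi,\lambda_0]$, set
\begin{equation}
U_0=1+\frac{e^{\lambda X}-1}{\lambda},\qquad
U_i=1+a_iX+\frac{a_i(a_i+\lambda-1)}2X^2\quad(1\leq i\leq m).
\end{equation}
For $i=0$, the second formula gives the Taylor polynomial of order two of $U_0$.
Given a function $F(X,\lambda)$, write $[F]_n$ for the function
$\theta\mapsto e^{\ii s_n\theta}F(\ii h_n\theta,\lambda_n)$. Then
\begin{equation}\label{e:ends}
[U_m]_n=\xi(s_n)\quad\text{and}\quad
[U_0]_n=\xi(s_n)+\frac{\xi(s_{n+1})-\xi(s_n)}{\lambda_n}.
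\end{equation}

Fix $i\in\{1,\ldots,m\}$. To a pair $(p,p')$, thought of as a point and its image
under $T_i$, associate
\begin{equation}\label{e:minty}
w=\frac{\kappa}{\kappa_i}(p-p')\quad\text{and}\quad
y=\frac{p+p'}2-\frac{w}{2\kappa}.
\end{equation}
Two pairs satisfy \eqref{e:av} if and only if their transforms $(w,y)$ and
$(\tilde w,\tilde y)$ satisfy $\scal{w-\tilde w}{y-\tilde y}\geq0$. Let $(W,Y)$ be
the transform of $(U_i,U_{i-1})$, and set $w_n=[W]_n$ and $y_n=[Y]_n$. Put
$\nu=\lambda-1/\phi$ and $b=(a_i+a_{i-1}+1/\kappa)/2\in\left]0,1/\phi\right[$.
Since $a_{i-1}-a_i=\kappa_i/\kappa$ and $\lambda-1=1/\kappa+\nu$,
\begin{equation}\label{e:WY}
W=-X-(b+\nu/2)X^2+O(X^3)\quad\text{and}\quad Y=1+bX+O(X^2).
\end{equation}
Hence there is a polynomial $q=q(\lambda)$ such that $E=W+(X+\nu X^2/2+qX^3)Y$
vanishes to order four at $X=0$. This function has the form
$P_1+P_2e^{\lambda X}$, where $P_1$ and $P_2$ are polynomials in $X$ of degree at
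most five whose coefficients are smooth in $\lambda$. Therefore
\begin{equation}\label{e:E}
(\forall X\in\ii\RR)\quad
|E|+|X\partial_XE|+|\partial_\lambda E|\leq C(|X|^4+|X|^6).
\end{equation}
With $\beta_n=\nu_nh_n^2/2=h_n^4/(2\varepsilon^2)$ and
$\gamma_n=q(\lambda_n)h_n^3$, the definition of $E$ gives
\begin{equation}\label{e:w}
w_n=-(h_nD+\beta_nD^2+\gamma_nD^3)y_n+[E]_n,\qquad\|[E]_n\|\leq Ch_n^4.
\end{equation}

Next, set $t_n=s_n+bh_n\in[s_n,s_{n+1}]$. The vector $y_n$ is a linear combination,
with bounded coefficients, of $\xi(s_n)$, $h_n\xi'(s_n)$, $h_n^2\xi''(s_n)$, and
$\xi(s_{n+1})$. Expand $\xi(s_{n+1})$ and $\xi(t_n)$ about $s_n$ to first order,
with integral remainders. By \eqref{e:WY}, the terms of order zero and one in
$y_n-\xi(t_n)$ cancel. Thus
\begin{equation}\label{e:y}
y_n=\xi(t_n)+h_n^2\int_{[s_n,s_{n+1}]}D^2\xi(s)\,\mu_n(ds)
\end{equation}
for a signed measure $\mu_n$ of total variation at most $C$. In particular,
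$\big|\|Dy_n\|^2-2\big|\leq Ch_n^2$. For small $\varepsilon$, \eqref{e:w} and the
skew-symmetry of $D$ now give
\begin{equation}\label{e:margin1}
\scal{w_n}{y_n}=\beta_n\|Dy_n\|^2+\scal{[E]_n}{y_n}
\geq\Big(\frac1{4\varepsilon^2}-C\Big)h_n^4.
\end{equation}

\emph{Step 3: The margin for two iterates.}
Let $n<k$, and set $\tau=t_k-t_n$, $\bar\tau=\min\{\tau,1\}$, and
$\delta=h_n-h_k\in[0,h_n]$. Since $s_k-s_n\geq h_n/\phi$, we have
$\tau\geq s_k-s_n-bh_n\geq(1-b\phi)(s_k-s_n)$. As $h_n\leq\min\{1,C\varepsilon\}$,
it follows that
\begin{equation}\label{e:lag}
\sum_{j=n}^{k-1}h_j\leq s_k-s_n\leq C\tau\quad\text{and}\quad
h_n^2\leq C\varepsilon\bar\tau.
\end{equation}
By \eqref{e:w} and skew-symmetry,
\begin{align}\label{e:expand}
\scal{w_n-w_k}{y_n-y_k}
&=\delta\scal{Dy_n}{y_k}+(\gamma_n-\gamma_k)\scal{D^3y_n}{y_k}\nonumber\\
&\quad+\frac{\beta_n+\beta_k}2\|Dy_n-Dy_k\|^2
+\frac{\beta_n-\beta_k}2\big(\|Dy_n\|^2-\|Dy_k\|^2\big)\nonumber\\
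&\quad+\scal{[E]_n-[E]_k}{y_n-y_k}.
\end{align}
We estimate these terms. The intervals in \eqref{e:y} have length at most
$\lambda_0$, and $-K'(\tau)=2\tau/(1+\tau^2)^2\geq\bar\tau/(1+\tau)^3$. Hence
\eqref{e:K}, \eqref{e:y}, and the decay of the derivatives of $K$ yield
\begin{equation}
\scal{Dy_n}{y_k}\geq\frac{\bar\tau-Ch_n^2}{(1+\tau)^3}\quad\text{and}\quad
|\scal{D^3y_n}{y_k}|\leq\frac{C}{(1+\tau)^3}.
\end{equation}
For small $\varepsilon$, \eqref{e:curve}, \eqref{e:y}, and \eqref{e:lag} yield
\begin{equation}
\|y_n-y_k\|\leq C\bar\tau,\qquad\|Dy_n-Dy_k\|\geq\bar\tau,\qquad
\big|\|Dy_n\|^2-\|Dy_k\|^2\big|\leq Ch_n^2.
\end{equation}
Moreover,
$h_n(\lambda_n-\lambda_k)=\varepsilon^{-2}h_n(h_n+h_k)\delta\leq2\nu_0\delta$, and
so
\begin{equation}
|\beta_n-\beta_k|\leq Ch_n\delta\quad\text{and}\quad
|\gamma_n-\gamma_k|\leq Ch_n^2\delta.
\end{equation}
Changing $s$, $h$, and $\lambda$ one at a time and using \eqref{e:E}, we also get
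\begin{equation}
\|[E]_n-[E]_k\|\leq C\big(h_n^4\min\{s_k-s_n,1\}+h_n^3\delta
+h_n^4(\lambda_n-\lambda_k)\big)\leq C(h_n^4\bar\tau+h_n^3\delta).
\end{equation}
Inserting these bounds in \eqref{e:expand} gives
\begin{equation}
\scal{w_n-w_k}{y_n-y_k}\geq
\delta\Big(\frac{\bar\tau-Ch_n^2}{(1+\tau)^3}-Ch_n^3\Big)
+\Big(\frac1{4\varepsilon^2}-C\Big)h_n^4\bar\tau^2.
\end{equation}
By \eqref{e:lag}, for small $\varepsilon$ we have $Ch_n^2\leq\bar\tau/2$ and
$Ch_n^3\leq\bar\tau/16$. The first term on the right is then nonnegative if
$\tau\leq1$, and it is at least $-Ch_n^4=-Ch_n^4\bar\tau^2$ if $\tau>1$. In both
cases,
\begin{equation}\label{e:margin2}
\scal{w_n-w_k}{y_n-y_k}\geq\Big(\frac1{4\varepsilon^2}-C\Big)h_n^4\bar\tau^2.
\end{equation}

\emph{Step 4: The operators.}
Identify the separable space $\GG\times\RR$ with a closed subspace of $\HH$. Set
$Z=\{0\}\times[-1,1]$, $r_n=\sin(\sum_{j<n}h_j^4)$, and
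\begin{equation}
p_{0,n}=\Big([U_0]_n,\;r_n+\frac{r_{n+1}-r_n}{\lambda_n}\Big),\qquad
p_{i,n}=\big([U_i]_n,r_n\big)\quad(1\leq i\leq m).
\end{equation}
The transform \eqref{e:minty} of $(p_{i,n},p_{i-1,n})$ is
$((w_n,w_n'),(y_n,y_n'))$, where the real numbers $w_n'$ and $y_n'$ satisfy
$|w_n'|+|y_n'-r_n|\leq Ch_n^4$. For $n<k$ we have
$\sum_{j=n}^{k-1}h_j^4\leq(\sum_{j=n}^{k-1}h_j)^2$, so \eqref{e:lag} gives
\begin{equation}
|w_n'-w_k'|\,|y_n'-y_k'|\leq Ch_n^4\min\Big\{\sum_{j=n}^{k-1}h_j^4,1\Big\}
\leq Ch_n^4\bar\tau^2.
\end{equation}
The transform of $(z,z)$ is $(0,z)$, and $|w_n'|\,|y_n'-r|\leq Ch_n^4$ for every
$r\in[-1,1]$. In view of \eqref{e:margin1} and \eqref{e:margin2}, we can fix
$\varepsilon$ so small that, for every $i\in\{1,\ldots,m\}$, any two pairs in
\begin{equation}
\Gamma_i=\{(p_{i,n},p_{i-1,n})\mid n\in\NN\}\cup\{(z,z)\mid z\in Z\}
\end{equation}
satisfy \eqref{e:av}. Equivalently, the assignment
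$p\mapsto p+\alpha_i^{-1}(p'-p)$, for $(p,p')\in\Gamma_i$, is well defined and
nonexpansive. By the Kirszbraun--Valentine theorem \cite{Vale45}, it extends to a
nonexpansive operator $N_i\colon\HH\to\HH$. The operator
$T_i=(1-\alpha_i)\Id+\alpha_iN_i$ is $\alpha_i$-averaged, fixes each point of $Z$,
and maps $p_{i,n}$ to $p_{i-1,n}$.

By \eqref{e:ends}, the bounded sequence $x_n=p_{m,n}=(\xi(s_n),r_n)$ satisfies
\eqref{e:stat}. Since $\sum_nh_n^4=\varepsilon^4\sum_n\nu_n^2=\pinf$ and
$h_n\leq1$, we have $s_n\to\pinf$. Thus $\xi(s_n)\rightharpoonup0$, and every weak
sequential cluster point of $(x_n)_{n\in\NN}$ is in $Z$. For the same reasons,
each of the inequalities $r_n>1/2$ and $r_n<-1/2$ holds infinitely often. Hence
$(x_n)_{n\in\NN}$ does not converge weakly.
\end{proof}

\begin{remark}
The device of prescribing an orbit and then extending the operator is borrowed
from Genel and Lindenstrauss \cite{Gene75}. A curve tending weakly to $0$ also
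underlies Hundal's example \cite{Hund04}; see \cite{Baus26} for recent examples
with firmly nonexpansive operators. In those works the iterates converge weakly
but not strongly. Here weak convergence itself fails.
\end{remark}

\begin{corollary}\label{c:iff}
Suppose that $\HH$ is infinite-dimensional. Let $m\geq2$, let
$(\alpha_i)_{1\leq i\leq m}\in\zeroun^m$, and let $(\lambda_n)_{n\in\NN}$ be a
nonincreasing sequence in $\RPP$. The following are equivalent:
\begin{enumerate}
\item\label{c:iffi}
For all $\alpha_i$-averaged operators $T_i\colon\HH\to\HH$ whose composition
$T_1\cdots T_m$ has a fixed point, every sequence generated by \eqref{e:stat}
converges weakly to such a point.
\item\label{c:iffii}
$\sum_n\lambda_n=\pinf$ and $\sum_n(\lambda_n-1/\phi)_+^2<\pinf$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Corollary~\ref{c:Q} and Theorem~\ref{t:fixed}, it remains to show that
\ref{c:iffi} fails if $\sum_n\lambda_n<\pinf$. Let $T_1$ be multiplication by
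$1-\alpha_1+\ii\alpha_1$ on a plane and the identity on its orthogonal complement,
and let $T_2=\cdots=T_m=\Id$. Starting from the point $1$ of the plane, we get
$x_n=\prod_{k<n}(1-\alpha_1\lambda_k(1-\ii))$. This sequence tends to a nonzero
point of the plane, which is not fixed by $T_1$.
\end{proof}

\begin{remark}
For fixed factors, the usual assumptions are $\lambda_n\leq1/\phi$ and
$\sum_n\lambda_n(1/\phi-\lambda_n)=\pinf$; see
\cite[Theorem~2.7 and Proposition~2.9]{Bart22}. They imply
Corollary~\ref{c:iff}\ref{c:iffii}, which is sufficient without monotonicity by
Corollary~\ref{c:Q}. We do not characterize the nonmonotone sequences that are
admissible for fixed factors.
\end{remark}

\section{Application to forward-backward splitting}
\label{sec:4}

Let $\beta\in\RPP$. An operator $B\colon\HH\to\HH$ is $\beta$-cocoercive if
$\scal{x-y}{Bx-By}\geq\beta\|Bx-By\|^2$ for all $x$ and $y$. We use the following
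facts from \cite{Livre}, in which $\gamma\in\left]0,2\beta\right[$. An operator
$B$ is $\beta$-cocoercive if and only if $\Id-\gamma B$ is
$\gamma/(2\beta)$-averaged. The $1/2$-averaged operators on $\HH$ are exactly the
resolvents $J_{\gamma A}=(\Id+\gamma A)^{-1}$ of the maximally monotone operators
$A\colon\HH\to2^\HH$. The fixed points of $J_{\gamma A}(\Id-\gamma B)$ form the set
$\zer(A+B)$ of zeros of $A+B$. Finally, as in \cite[Definition~4.2]{CY}, $A$ is
demiregular at $x$ if the conditions $u_n\in Ay_n$, $y_n\rightharpoonup x$, and
$u_n\to u\in Ax$ imply that $y_n\to x$.

\begin{proposition}\label{p:fb}
Let $A\colon\HH\to2^\HH$ be maximally monotone, let $B\colon\HH\to\HH$ be
$\beta$-cocoercive, and suppose that $S=\zer(A+B)\neq\varnothing$. Let
$\varepsilon\in\left]0,\beta\right]$, let $(\gamma_n)_{n\in\NN}$ lie in
$[\varepsilon,2\beta-\varepsilon]$, and let $(\lambda_n)_{n\in\NN}$ be a sequence
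in $\RPP$ such that
\begin{equation}\label{e:fbcond}
\sum_{n\in\NN}\lambda_n=\pinf\quad\text{and}\quad
\sum_{n\in\NN}\Big(\lambda_n-2+\frac{\gamma_n}{2\beta}\Big)_+^2<\pinf.
\end{equation}
Let $x_0\in\HH$, let $a_n$ and $b_n$ in $\HH$ satisfy
$\sum_n\lambda_n(\|a_n\|+\|b_n\|)<\pinf$, and iterate
\begin{equation}\label{e:fb}
x_{n+1}=x_n+\lambda_n\Big(J_{\gamma_nA}\big(x_n-\gamma_n(Bx_n+b_n)\big)
+a_n-x_n\Big).
\end{equation}
Set $y_n=J_{\gamma_nA}(x_n-\gamma_nBx_n)$. Then:
\begin{enumerate}
\item\label{p:fbi}
$\sum_n\lambda_n\|y_n-x_n\|^4<\pinf$ and $y_n-x_n\to0$.
\item\label{p:fbii}
$(x_n)_{n\in\NN}$ converges weakly to some $x\in S$.
\item\label{p:fbiii}
$Bx_n\to Bx$.
\item\label{p:fbiv}
If $A$ or $B$ is demiregular at $x$, or if $S$ has nonempty interior, then
$x_n\to x$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:fbi}--\ref{p:fbii}: Iteration \eqref{e:fb} is \eqref{e:main} with $m=2$,
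$T_{1,n}=J_{\gamma_nA}$, $T_{2,n}=\Id-\gamma_nB$, $e_{1,n}=a_n$, and
$e_{2,n}=-\gamma_nb_n$. Here $\alpha_{1,n}=1/2$, $\alpha_{2,n}=\gamma_n/(2\beta)$,
and $1/\phi_n=2-\gamma_n/(2\beta)$. By Corollary~\ref{c:Q}, it is enough to check
\eqref{e:Q} for $Q=J_{\beta A}(\Id-\beta B)$. Let $z\in\HH$, and set $d=z-T_nz$ and
$d'=z-Qz$. Then $d/\gamma_n-Bz\in A(z-d)$ and $d'/\beta-Bz\in A(z-d')$, so that
$\scal{d'-d}{d/\gamma_n-d'/\beta}\geq0$. By the Cauchy--Schwarz inequality,
\begin{equation}
\big(\|d\|-\|d'\|\big)\Big(\frac{\|d\|}{\gamma_n}-\frac{\|d'\|}{\beta}\Big)\leq0.
\end{equation}
Thus $\|d\|$ lies between $\|d'\|$ and $\gamma_n\|d'\|/\beta$, and \eqref{e:Q}
holds with $c=\max\{2,\beta/\varepsilon\}$.

\ref{p:fbiii}: Set $v_n=(x_n-y_n)/\gamma_n$. Then $v_n\to0$, $v_n-Bx_n\in Ay_n$,
and $-Bx\in Ax$. Cocoercivity of $B$ and monotonicity of $A$ give
\begin{equation}
\beta\|Bx_n-Bx\|^2\leq\scal{y_n-x}{v_n}+\scal{x_n-y_n}{Bx_n-Bx}\to0.
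\end{equation}

\ref{p:fbiv}: We have $y_n\rightharpoonup x$ and $Ay_n\ni v_n-Bx_n\to-Bx\in Ax$.
If $A$ is demiregular at $x$, then $y_n\to x$ and hence $x_n\to x$. If $B$ is, the
claim follows from \ref{p:fbii} and \ref{p:fbiii}. The last case is covered by
Theorem~\ref{t:main}\ref{t:iv}.
\end{proof}

The exponent $2$ in \eqref{e:fbcond} is exact, already for a constant step size
and without errors.

\begin{proposition}\label{p:fbiff}
Suppose that $\HH$ is infinite-dimensional, that
$\gamma_n\equiv\gamma\in\left]0,2\beta\right[$, that $a_n\equiv b_n\equiv0$, and
that $(\lambda_n)_{n\in\NN}$ is a nonincreasing sequence in $\RPP$. Then
\eqref{e:fbcond} holds if and only if the sequence \eqref{e:fb} converges weakly to
a zero of $A+B$ for every $x_0\in\HH$, every maximally monotone $A$, and every
$\beta$-cocoercive $B$ such that $\zer(A+B)\neq\varnothing$.
\end{proposition}
\begin{proof}
As $(A,B)$ varies, $(J_{\gamma A},\Id-\gamma B)$ runs through all pairs formed by
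a $1/2$-averaged and a $\gamma/(2\beta)$-averaged operator on $\HH$. The claim is
therefore Corollary~\ref{c:iff} with $m=2$.
\end{proof}

\begin{remark}
In \cite[Proposition~4.4]{CY} the relaxations satisfy
$\varepsilon\leq\lambda_n\leq(1-\varepsilon)(2+\varepsilon-\gamma_n/(2\beta))$.
Proposition~\ref{p:fb} removes both bounds. It allows, for example,
$\lambda_n=2-\gamma_n/(2\beta)+c(n+1)^{-p}$ for all $c>0$ and $p>1/2$, and
Proposition~\ref{p:fbiff} rules out $p=1/2$ however small $c$ is. With
$A=\partial f$ and $B=\nabla g$, Proposition~\ref{p:fb} extends the relaxation
range of the proximal gradient method \cite[Proposition~4.7]{CY} in the same way.
We claim no necessity in that special case. Step sizes in
$\left[2\beta,4\beta\right[$, for which the forward step is only conically
averaged \cite{Bart22}, are not treated here.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bail78}
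J.-B. Baillon, R. E. Bruck, and S. Reich, On the asymptotic behavior of
nonexpansive mappings and semigroups in Banach spaces, \emph{Houston J. Math.},
vol. 4, pp. 1--9, 1978.

\bibitem{Bart22}
S. Bartz, M. N. Dao, and H. M. Phan, Conical averagedness and convergence analysis
of fixed point algorithms, \emph{J. Global Optim.}, vol. 82, pp. 351--373, 2022.
arXiv:1910.14185.

\bibitem{Livre}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator
Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{Baus26}
H. H. Bauschke and Tran Thanh Tung, Ces\`aro means of firmly nonexpansive iterates
need not converge strongly, arXiv:2605.25491, 2026.

\bibitem{Cegi12}
A. Cegielski, \emph{Iterative Methods for Fixed Point Problems in Hilbert Spaces},
Lecture Notes in Math., vol. 2057. Springer, 2012.

\bibitem{Else01}
P. L. Combettes, Quasi-Fej\'erian analysis of some optimization algorithms, in
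\emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their
Applications}, pp. 115--152. Elsevier, 2001.

\bibitem{Opti04}
P. L. Combettes, Solving monotone inclusions via compositions of nonexpansive
averaged operators, \emph{Optimization}, vol. 53, pp. 475--504, 2004.

\bibitem{Glau17}
P. L. Combettes and L. E. Glaudin, Quasi-nonexpansive iterations on the affine hull
of orbits: From Mann's mean value algorithm to inertial methods,
\emph{SIAM J. Optim.}, vol. 27, pp. 2356--2380, 2017.

\bibitem{CY}
P. L. Combettes and I. Yamada, Compositions and convex combinations of averaged
nonexpansive operators, \emph{J. Math. Anal. Appl.}, vol. 425, pp. 55--70, 2015.
arXiv:1407.5100.

\bibitem{Cond23}
L. Condat, D. Kitahara, A. Contreras, and A. Hirabayashi, Proximal splitting
algorithms for convex optimization: A tour of recent advances, with new twists,
\emph{SIAM Rev.}, vol. 65, pp. 375--435, 2023.

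\bibitem{Gene75}
A. Genel and J. Lindenstrauss, An example concerning fixed points,
\emph{Israel J. Math.}, vol. 22, pp. 81--86, 1975.

\bibitem{Gise21}
P. Giselsson and W. M. Moursi, On compositions of special cases of Lipschitz
continuous operators, \emph{Fixed Point Theory Algorithms Sci. Eng.}, 2021.
arXiv:1912.13165.

\bibitem{Huan20}
X. Huang, E. K. Ryu, and W. Yin, Tight coefficients of averaged operators via
scaled relative graph, \emph{J. Math. Anal. Appl.}, vol. 490, art. 124211, 2020.
arXiv:1912.01593.

\bibitem{Hund04}
H. S. Hundal, An alternating projection that does not converge in norm,
\emph{Nonlinear Anal.}, vol. 57, pp. 35--61, 2004.

\bibitem{Nils25}
M. Nilsson, A. {\AA}kerman, and P. Giselsson, Extending Douglas--Rachford splitting
for convex optimization, arXiv:2511.19637, 2025.

\bibitem{Ogur02}
N. Ogura and I. Yamada, Non-strictly convex minimization over the fixed point set
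of an asymptotically shrinking nonexpansive mapping,
\emph{Numer. Funct. Anal. Optim.}, vol. 23, pp. 113--137, 2002.

\bibitem{Sant26}
M. Santamaria, Sharp convergence of extended Douglas--Rachford splitting with
variable relaxation, arXiv:2611.29137, 2026.

\bibitem{Vale45}
F. A. Valentine, A Lipschitz condition preserving extension for a vector function,
\emph{Amer. J. Math.}, vol. 67, pp. 83--93, 1945.

\end{thebibliography}

\end{document}
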